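# Unique Labelling and the Zero-Undetected-Error Capacity of the Binary Deletion Channel for DNA Data Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** A DNA storage system keeps its strands in an unordered pool, so every strand carries an *address*. After the noisy reads are clustered, an address is a valid label for a cluster if it contains all the address reads of that cluster as subsequences. We study the largest rate of a binary address set for which valid labels are unique under independent deletions with probability $p$, either for almost every cluster separately or for all clusters jointly. With one read, the first rate is the *zero-undetected-error capacity* of the binary deletion channel.

We first show that this capacity is at most $(1-p)\ln(1/p)$ nats, and that it equals $(1+o(1))(1-p)^2$ nats as $p\to1$. The Shannon capacity, in contrast, is of order $1-p$. We then let the number of reads be a large constant. The two rates converge to a common limit, for which we give a multi-letter formula. The limit is $\ln 2$ if and only if $p\le 1/2$. It equals $\ln2-6\epsilon^2+O(\epsilon^3)$ at $p=1/2+\epsilon$, and it is asymptotic to the binary entropy $h(p)$ as $p\to1$.

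## I. Introduction

DNA is dense and long-lived, and a series of experiments beginning with [2], [3] has shown that it can hold digital archives (see [4] for a survey). The data is written on many short strands, which are stored without order. Sequencing returns several noisy *reads* of each strand. The receiver must decide which strand produced which read, and each strand is given an address for this purpose.

In [5], the task of matching noisy barcodes to a known list was introduced as the bee identification problem. In [6], it was extended to several reads per strand. In [7], the authors also used the data parts of the strands, over the erasure channel.

In [1], this approach was carried over to deletions. The authors split permutation recovery into *partitioning* the reads into clusters and *labelling* the clusters with addresses, and asked when each step has only one valid outcome. For small deletion probabilities, they showed that data parts proportional in length to the addresses make the partitioning unique. For the labelling, they gave a sufficient number of reads through an inequality over all pairs of addresses. This leaves open how long the addresses must be for a given number of reads.

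The question has a classical counterpart. A decoder that answers only when one codeword could have produced the output never errs, and the best rate it supports is the zero-undetected-error capacity [8], [9]. This capacity was recently used in the design of DNA storage codes [10]. For the deletion channel, the decoder looks for a unique codeword containing the read as a subsequence. In [11], it was shown to achieve $\ln 2-h(p)$ for $p<1/2$, and more with Markov codebooks. In [12], these bounds were improved using other run-length distributions. The lower bound of $(1-p)/9$ bits on the Shannon capacity [13] uses a different decoder. We know of no earlier upper bound for the subsequence decoder other than those for the Shannon capacity.

For several reads, uniqueness of a common supersequence was studied in [14] for worst-case reads and in [15] for random reads of a given string. If a small probability of error is allowed, the problem becomes coded trace reconstruction [16]. There, constantly many reads support every rate below $\ln2$ for every $p<1$ [17].

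In this paper, we find the exact high-noise asymptotics of the zero-undetected-error capacity of the binary deletion channel. It is quadratic in $1-p$, so no codebook brings the subsequence decoder within a constant factor of the Shannon capacity as $p\to1$. We also characterize the limiting rate for many reads, and show that it suffers no loss exactly when $p\le1/2$. The value $1/2$ is the familiar threshold of greedy embedding [11], [18]. The difficulty is to reach full rate up to this threshold, where the bound $\ln 2-h(p)$ vanishes. Our address sets are not explicit, and for $p>1/2$ we do not have a closed form for the limiting rate.

## II. Problem Formulation

Logarithms are natural, and $h$ is the binary entropy function. Let $0<p<1$ and $q=1-p$. A *read* of a binary word is obtained by deleting each bit independently with probability $p$. We write $y\preceq z$, and say that $y$ *fits* $z$, if $y$ is a subsequence of $z$. As in [1], $\zeta(x,z)$ is the probability that a read of $x$ fits $z$. The *greedy embedding* matches each bit of $y$ to the earliest available bit of $z$, and it succeeds whenever $y\preceq z$. We will often use the fact that

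$$y\not\preceq z\ \text{ and }\ y'\not\preceq z'\quad\Longrightarrow\quad yy'\not\preceq zz'. \tag{1}$$

Let $\mathcal A\subseteq\{0,1\}^n$ be a set of $M$ addresses, each of which produces $N$ independent reads. We take the partitioning of the reads as given. Let $\mathcal G$ be the random directed graph on $\mathcal A$ with an edge $x\to z$ when $x\ne z$ and all $N$ reads of $x$ fit $z$. As observed in [1], the true labelling is the only valid one if and only if $\mathcal G$ has no directed cycle. We call an address *certified* if it has no outgoing edge.

**Definition 1.** Consider sequences of address sets with $n\to\infty$ and $M\ge e^{Rn}$. Let $C_N(p)$ be the supremum of the rates $R$ for which the expected fraction of certified addresses can tend to 1. Let $U_N(p)$ be the supremum of those for which the probability that $\mathcal G$ is acyclic can tend to 1.

Thus $C_1(p)$ is the zero-undetected-error capacity of the binary deletion channel. Both $C_N$ and $U_N$ are nondecreasing in $N$.

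Some redundancy is necessary. Let $a+b=n-2$ with $|a-b|\le1$. The addresses $0^a10^{b+1}$ and $0^{a+1}10^b$ form a cycle with probability at least $1-2Nq^{n/2}$. Hence the full address space needs exponentially many reads for a unique labelling.

**Problem 1.** For fixed $N$, determine how $C_N(p)$ and $U_N(p)$ decay as $p\to1$.

**Problem 2.** For fixed $p$, determine the limits of $C_N(p)$ and $U_N(p)$ as $N\to\infty$.

In Section III, we address Problem 1. In Section IV, we give a formula for the limits in Problem 2, and in Section V we evaluate it. The longest proof is in the appendix.

## III. Labelling with a Fixed Number of Reads

Following an idea from zero-error theory [19], we bound the rates through an auxiliary channel. Its output lies between the read and the address in the subsequence order, yet its distribution depends very little on the address.

A read of $x\in\{0,1\}^n$ has the form $x_S$, where the set $S$ of kept positions has probability $P(S)=q^{|S|}p^{n-|S|}$.

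**Definition 2.** Split $S$ into consecutive parts $S_1,\dots,S_r$ according to the runs of $x_S$, and let $\sigma_i$ be the bit of the $i$-th run. Let $u_0=0$, and let $u_i$ be the position of the $|S_i|$-th occurrence of $\sigma_i$ in $x$, counting from $\min S_i$ inclusive. Let $g_i$ be the number of occurrences of $\sigma_i$ in the positions $(u_{i-1},u_i]$. The **envelope** of $S$ is
$$w_x(S)=\sigma_1^{g_1}\cdots\sigma_r^{g_r}.$$

For example, $x=0010110$ and $S=\{2,4,6\}$ give the read $001$ and the envelope $00011$. In general, $u_{i-1}\le\max S_{i-1}<\min S_i$, so $g_i\ge|S_i|$. Therefore

$$x_S\preceq w_x(S)\preceq x. \tag{2}$$

For a word $w$ with run lengths $g_1,\dots,g_r$, let $Q(w)=\prod_{i} qp^{g_i-1}$. The words with a given first bit and a given number of runs have total weight 1. Hence $\sum_{|w|\le n}Q(w)\le2n+1$.

**Lemma 1.** *For all $x$ and $w$,*
$$\sum_{S:\,w_x(S)=w}P(S)\,p^{|S|}\le Q(w).$$

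*Proof.* Map $S$ to $S'=\bigcup_iS_i'$, where $S_i'=\{u_i\}\cup\{v\in S_i:v>u_i\}$. The runs of $x_{S'}$ are given by the sets $S'_i$, and $\min S_i'=u_i$.

Fix $S'$ and let $\ell_i=|S_i'|$. In a preimage $S$, we have $|S_i|=\ell_i+j$ for some $j\ge0$. The values of $j$ and $u_i$ determine $\min S_i$. The interval $(\min S_i,u_i]$ contains $\ell_i+j-1$ occurrences of $\sigma_i$, of which exactly $j$ belong to $S_i$. Since $P(S)p^{|S|}=p^nq^{|S|}$,
$$\sum_{S\mapsto S'}P(S)p^{|S|}\le p^n\prod_i\sum_{j\ge0}\binom{\ell_i+j-1}{j}q^{\ell_i+j}=p^n\prod_i\Big(\frac qp\Big)^{\ell_i}=P(S').$$

The words $x$ and $w$ determine $u_1,\dots,u_r$. Every set $S'$ arising from the envelope $w$ contains $u_i$ and omits the other $g_i-1$ occurrences of $\sigma_i$ in $(u_{i-1},u_i]$, for each $i$. The sets with this property have total probability $Q(w)$. ∎

In the next lemma, we deduce an upper bound on both rates.

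**Lemma 2.** *For all $p$ and $N$, both $C_N(p)$ and $U_N(p)$ are at most $Nq\ln(1/p)$.*

*Proof.* Fix $\epsilon>0$, and extend $Q$ multiplicatively to tuples of words.

Let $D_x$ be the set of $N$-tuples of words for which $x$ is the only address that all $N$ words fit. These sets are disjoint. If $x$ is certified, then by (2) its envelopes form a tuple in $D_x$. With probability $1-o(1)$, the reads of $x$ have total length at most $N(q+\epsilon)n$. By Lemma 1,
$$\Pr(x\text{ is certified})\le o(1)+p^{-N(q+\epsilon)n}Q(D_x).$$
The average of the right side over $x$ is at most $o(1)+p^{-N(q+\epsilon)n}(2n+1)^N/M$. This proves the bound on $C_N$.

Now let $D$ be the set of lists of $M$ tuples, indexed by the addresses, for which the identity is the only bijection that sends each tuple to an address it fits. If $\mathcal G$ is acyclic, then by (2) the envelopes form a list in $D$. The $M!$ images of $D$ under rearrangements of the list are disjoint and have equal weight. Hence $Q(D)\le(2n+1)^{NM}/M!$. Using Lemma 1 as before, and $M!\ge(M/e)^M$,
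$$\Pr(\mathcal G\text{ is acyclic})\le o(1)+\left(\frac{e(2n+1)^Np^{-N(q+\epsilon)n}}{M}\right)^{M}.$$
This proves the bound on $U_N$. ∎

For the lower bound we use words with two run lengths, a type of codebook considered in [12]. We make the long runs rare, and about $1/q$ times longer than the short ones.

**Lemma 3.** *As $q\to0$, we have $C_1(p)\ge(1-o(1))q^2$ and $U_1(p)\ge(\frac18-o(1))q^2$.*

*Proof.* Fix $0<\epsilon<1/5$ and $\kappa>1$, and let $q$ be small. Put
$$d=\lceil q^{-1/2}\rceil,\qquad a=\lceil\kappa (\ln d)/q\rceil,\qquad b=\lceil(1+\epsilon)a/q\rceil .$$
Draw the addresses independently and uniformly from the words that begin with 0 and have $r=dK$ runs, of which $K$ have length $b$ and the rest have length $a$. Since $dq\to0$, their length satisfies
$$n/K=(1+\epsilon+o(1))\,\kappa(\ln d)/q^2. \tag{3}$$

Call a short run *damaged* if it is entirely deleted, and a long run *damaged* if it keeps at most $a$ bits. These events have probability at most $p^a$ and $e^{-\epsilon^2a/4}$, respectively, and both bounds are at most $d^{-\kappa}$. Let $y$ be a read with $V$ damaged runs. Then $y$ has at least $r-2V$ runs. At least $K-2V$ of them are longer than $a$, because two undamaged long runs merge only if a run between them is deleted.

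Embed $y$ greedily into a word whose runs are independently long with probability $1/d$. Each run of $y$ starts in a run that has not yet been examined. If a run longer than $a$ starts in a short run, it extends over at least two further runs. So if $y$ fits the first $r$ runs, this happens at most $V$ times. Then at least $K-3V$ of the first $K-2V$ runs longer than $a$ start in long runs, which has probability at most $2^Kd^{3V-K}$. Exactly $K$ of the first $r$ runs are long with probability at least $1/(r+1)$. Hence an independent address $Z$ satisfies
$$\Pr(y\preceq Z)\le(r+1)2^Kd^{3V-K}. \tag{4}$$

For $C_1$, take $\kappa=1+\epsilon$ and $M=\lceil d^{(1-5\epsilon)K}\rceil$. Since $\mathbb EV\le Kd^{-\epsilon}$, we have $V\le\epsilon K$ with probability tending to 1 as $K\to\infty$. By (4), the expected fraction of reads that fit another drawn address tends to 0. This fraction includes the repeated addresses, which we discard.

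For $U_1$, take $\kappa=4$ and $M=\lceil d^{(1/2-\epsilon)K}\rceil$. Now $\mathbb E\,d^{3V}\le(1+1/d)^{dK}\le e^K$. By (4), the expected number of edges is at most $M^2(r+1)(2e/d)^K$, which tends to 0.

In both cases, the rate follows from (3) on letting $q\to0$ and then $\epsilon\to0$. ∎

Lemmas 2 and 3, together with monotonicity in $N$, give our first theorem.

**Theorem 1.** *The zero-undetected-error capacity of the binary deletion channel satisfies $C_1(p)\le(1-p)\ln(1/p)$ for every $p$, and*
$$\lim_{p\to1}\frac{C_1(p)}{(1-p)^2}=1.$$
*For every fixed $N$, both $C_N(p)$ and $U_N(p)$ are $\Theta((1-p)^2)$ as $p\to1$.*

By [13], it follows that $C_1(p)$ is strictly below the Shannon capacity for all $p>2^{-1/9}\approx0.926$.

## IV. Labelling with Many Reads

We show that the limiting rate is governed by a condition on a single read and two independent strings.

**Definition 3.** A **source** is a distribution $\mu$ on $\{0,1\}^m$, for some $m$. The words in its support are its **letters**, and its rate is $R(\mu)=H(\mu)/m$. Let $X_1,Z_1,X_2,Z_2,\dots$ be independent with law $\mu$, and let $Y_i$ be a read of $X_i$. Define
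$$T_r=\min\{t:Y_1\cdots Y_t\not\preceq Z_1\cdots Z_r\},\qquad\tau(\mu)=\inf_r\frac{\mathbb ET_r}{r},$$
$$F(p)=\sup\{R(\mu):\tau(\mu)\le1\}.$$

By (1), $T_{r+s}$ is stochastically dominated by the sum of independent copies of $T_r$ and $T_s$. In particular, the infimum is a limit. Moreover, $T_r$ is at most the number of reads needed for their total length to exceed $rm$. This number has exponential tails, and by Wald's identity its mean is at most $2r/q$.

We draw two consequences. First, by the Chernoff bound, for every $\tau'>\tau(\mu)$ there is $c>0$ such that
$$\Pr(T_r>\tau'r)\le e^{-cr}\quad\text{for all large }r. \tag{5}$$
Second, restarting the length count after $t$ reads shows that, for all positive integers $r$ and $t$,
$$\tau(\mu)\le\frac tr+\frac2q\Pr(T_r>t). \tag{6}$$

The next lemma passes from independent pairs of strings to all pairs of addresses, with no loss of rate. It is proved in the appendix.

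**Lemma 4.** *If $\tau(\mu)<1$ and $R<R(\mu)$, then there is $\delta>0$ with the following property. For arbitrarily large $n$, some set of at least $e^{Rn}$ addresses satisfies $\zeta(x,z)\le e^{-\delta n}$ for all distinct $x,z$.*

We now show that a small excess in $\tau$ can be removed cheaply. Long runs are a standard synchronization device (see, e.g., [16], [17]). Here we use them to slow down false embeddings.

**Lemma 5.** *Let $0<\epsilon\le1/20$, $R(\mu)>0$ and $\tau(\mu)<1+\epsilon$. Then some source $\mu'$ has $\tau(\mu')<1$ and $R(\mu')\ge R(\mu)/(1+60\epsilon/q)$.*

*Proof.* Let $\lambda=60\epsilon/q$. A word of $\mu'$ consists of a *marker*, which is a uniformly random bit repeated $\lfloor\lambda r\rfloor m$ times, followed by a *body* of $r$ independent letters of $\mu$. The rate is as claimed.

Fix a large $J$ and let $t=\lceil(1-\epsilon)J\rceil$. Let $X$ and $Z$ be independent concatenations of $t$ and $J$ such words. As $r\to\infty$, the following hold with probability tending to 1, the second by (5) and a union bound.

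- (a) Each marker of $X$ keeps at least $(q\lambda-o(1))rm$ bits.
- (b) The read of any $g\ge\sqrt r$ consecutive letters of a body of $X$ contains both bits, and fits no $\lfloor g/(1+\epsilon)\rfloor$ consecutive letters of a body of $Z$.

The longest common subsequence of two uniform binary strings of length $J$, divided by $J$, converges in probability to a constant below $0.83$ [20], [21]. So the following holds with probability tending to 1 as $J\to\infty$.

- (c) The sequences of marker bits of $X$ and $Z$ have no common subsequence longer than $0.9J$.

Assume (a)–(c), and suppose that the read of $X$ embeds into $Z$. By (b), two markers of $X$ cannot send bits into the same marker of $Z$. By (c), at least $t-0.9J\ge J/20$ markers of $X$ therefore send all their bits into bodies. By (a), each of them touches at least $(q\lambda-o(1))r$ letters of $Z$.

After discarding at most $2J$ letters, split the bodies of $X$ into $O(J)$ stretches, each mapped into a single marker or a single body of $Z$. By (b), a stretch mapped into a marker has fewer than $\sqrt r$ letters. A stretch of $g$ letters mapped into a body spans at least $g/(1+\epsilon)-\sqrt r$ letters of $Z$. The images of these stretches and markers occur in order, so they share only their end letters. Counting the letters of $Z$ gives
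$$Jr\ge\frac{tr}{1+\epsilon}+\frac{Jq\lambda r}{20}-o(r)\ge(1+\epsilon)Jr-o(r),$$
a contradiction. Thus $T_J\le t$ for the source $\mu'$, with probability arbitrarily close to 1 when first $J$ and then $r$ are large. Now (6) gives $\tau(\mu')<1$. ∎

In the next lemma, we build sources in which each part of a letter obstructs the read of the preceding part.

**Lemma 6.** *Let a letter of $\mu$ be the concatenation of independent words with laws $\mu_1,\dots,\mu_k$. Let $\theta_i$ be the probability that a read of a $\mu_i$-word fits an independent $\mu_{i+1}$-word, where $\mu_{k+1}=\mu_1$. If $\sum_i\theta_i\le\theta$ with $0<\theta\le1$, then $\tau(\mu)\le1+5\sqrt\theta/q$.*

*Proof.* Pair the last part of $X_1$ with the first part of $Z_1$, and continue in order through all parts of $Z_1\cdots Z_j$. With probability at least $1-j\theta$, no read fits its partner. In that case, $T_j\le j+1$ by (1). Apply (6) with $j=\lceil\theta^{-1/2}\rceil$. ∎

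This construction also provides the converse.

**Lemma 7.** *Suppose that $0<R<\max\{C_N(p),U_N(p)\}$. Then for every $\epsilon>0$, some source has rate at least $R-\epsilon$ and $\tau<1+\epsilon$.*

*Proof.* Take address sets that achieve $R$ in either sense, and fix integers $k$ and $J$. For distinct addresses, write $x\Rightarrow z$ if $\zeta(x,z)\ge1/J$.

Choose a maximal family of vertex-disjoint cycles of $\Rightarrow$ of length at most $J$. Each appears in $\mathcal G$ with probability at least $J^{-NJ}$. Under either criterion, the family therefore covers $o(M)$ addresses. Remove them, so that no cycle of length at most $J$ remains.

A directed graph on $v$ vertices with minimum out-degree $s\ge1$ has a cycle of length at most $2v/(s+1)$ [22]. Hence every induced subgraph of the remaining graph has a vertex of out-degree less than $2M/J$. By removing such vertices one at a time, we order the addresses so that each has fewer than $2M/J$ later out-neighbours.

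Split this order into $k$ consecutive classes of size at least $M/(2k)$, and let $\mu_i$ be uniform on the $i$-th class. Add a final part equal to $0^{dn}$, where $d=\lceil2/q\rceil$. We apply Lemma 6 to these $k+1$ parts.

- For $i<k$, we have $\theta_i\le(1+4k)/J$.
- We have $\theta_k\to0$, since only $e^{o(n)}$ words have fewer than $\sqrt n$ ones.
- We have $\theta_{k+1}\to0$, since a read of $0^{dn}$ is longer than $n$ with probability tending to 1.

The rate of the source is at least $kR/(k+d)-o(1)$. It remains to choose $k$, then $J$, and then $n$ large. ∎

**Theorem 2.** *For every $0<p<1$,*
$$\lim_{N\to\infty}C_N(p)=\lim_{N\to\infty}U_N(p)=F(p).$$

*Proof.* Let $0<R<F(p)$. By Lemma 5, some source has $\tau<1$ and rate greater than $R$. For the address sets of Lemma 4, the expected number of edges of $\mathcal G$ is at most $4^ne^{-\delta Nn}$. This tends to 0 when $N>(\ln4)/\delta$, so both limits are at least $F(p)$.

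Conversely, let $0<R<\max\{C_N(p),U_N(p)\}$. Lemmas 7 and 5 give $F(p)\ge(R-\epsilon)/(1+60\epsilon/q)$ for every small $\epsilon$. ∎

## V. Evaluation of the Limiting Rate

Let $\pi_p=1/2$ for $p\le1/2$, and let
$$\pi_p=\frac12-\frac12\sqrt{\frac{2p-1}{3-2p}}\qquad\text{for }p>1/2.$$
In the second case, $\pi_p(1-\pi_p)=q/(1+2q)$.

**Lemma 8.** *For every $p$, we have $F(p)\ge h(\pi_p)$. For $p>1/2$, we have $F(p)\le h(p)$.*

*Proof.* Let $0<\pi<\pi_p$. Let $\mu_1$ and $\mu_2$ each produce $\ell$ independent bits, equal to 1 with probability $\pi$ and $1-\pi$, respectively. The greedy embedding of a read of one kind into a string of the other kind advances by independent steps of mean
$$\frac\pi{1-\pi}+\frac{1-\pi}\pi=\frac1{\pi(1-\pi)}-2>\frac1q .$$
The read has about $q\ell$ bits, so by the law of large numbers $\theta_1,\theta_2\to0$ as $\ell\to\infty$. Lemmas 6 and 5 give $F(p)\ge h(\pi)$.

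Now let $q+\epsilon<1/2$. Exactly $\sum_{i<|y|}\binom ni$ words of length $n$ do not contain a given word $y$ [20], since each bit of a uniform word gives a greedy match with probability $1/2$. With probability tending to 1, at least half of the addresses have all their reads of length at most $(q+\epsilon)n$. Under either criterion, with probability tending to 1, one of these addresses has no edge to any other of them. Therefore $M/2\le1+Ne^{nh(q+\epsilon)}$, and Theorem 2 gives $F(p)\le h(q)=h(p)$. ∎

In the next lemma, we find how the rate falls just beyond the threshold.

**Lemma 9.** *As $\epsilon\downarrow0$, we have $F(\frac12+\epsilon)=\ln2-6\epsilon^2+O(\epsilon^3)$.*

*Proof.* Let $q=1/2-\epsilon\ge1/4$, and write bits as $\pm1$. Let $\mu$ have rate $\ln2-\Delta$. Let $z_1z_2\cdots$ and $y_1y_2\cdots$ be the bits of $Z=Z_1Z_2\cdots$ and of $Y_1Y_2\cdots$. For $n=rm$, put $\langle f,g\rangle=\frac1n\sum_{j\le n}\mathbb Ef_jg_j$, with norm $\|\cdot\|$. We omit terms that vanish as $r\to\infty$. All implied constants are absolute.

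Let $a_j$ be the first bit of the read that is unmatched after the greedy embedding has used $z_1,\dots,z_{j-1}$. The number of matches is $\Lambda=\sum_{j\le n}(1+a_jz_j)/2$. Since $\Lambda<|Y_1\cdots Y_{T_r}|\le\Lambda+m$, Wald's identity gives $\mathbb E\Lambda/n\to q\tau(\mu)$.

Let $\bar a_j=\mathbb E[a_j\mid Z]$, which depends only on $z_{<j}$, and let $b_j=\mathbb E[z_j\mid z_{<j}]$. Then
$$2q\tau(\mu)-1=\langle\bar a,b\rangle .$$
The chain rule and Pinsker's inequality give $\|b\|^2\le2\Delta$.

Let $c_i=\mathbb E[y_i\mid y_{<i}]$. Given the deletion pattern, $y_1,\dots,y_{n+1}$ are taken from a fixed initial set of letters, whose expected total length is at most $(n+1)/q+m$. By data processing and convexity, their relative entropy from the uniform law is at most $\Delta((n+1)/q+m)$. Hence $\frac1n\sum_{i\le n+1}\mathbb Ec_i^2\le2\Delta/q$.

Let $E_{ij}$ be the event that $y_{i-1}$ is matched to $z_j$. It is determined by $Z$ and $y_{<i}$, and
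$$a_{j+1}=\frac{a_j-z_j}2+\sum_i\mathbf 1_{E_{ij}}y_i .$$
Thus $\bar a_{j+1}=(\bar a_j-z_j)/2+e_j$, where $e_j=\mathbb E[\sum_i\mathbf 1_{E_{ij}}c_i\mid Z]$. For each $i$, and for each $j$, at most one event $E_{ij}$ occurs. So Jensen's inequality gives $\|e\|^2\le2\Delta/q$.

Define $\phi_j=-\sum_{l=1}^{j-1}2^{-l}z_{j-l}$, so that $\phi_{j+1}=(\phi_j-z_j)/2$. Subtracting the two recursions gives $\|\bar a-\phi\|\le2\|e\|$. Squaring the recursion for $\phi$ gives $3\|\phi\|^2=1-2\langle\phi,b\rangle$. Therefore
$$2q\tau(\mu)-1=\langle\phi,b\rangle+O(\Delta),\qquad\|\phi\|^2=\tfrac13+O(\sqrt\Delta). \tag{7}$$

If $\tau(\mu)\le1$, then (7) and the Cauchy–Schwarz inequality give $2\epsilon\le\sqrt{2\Delta/3}+O(\Delta)$. Hence $\Delta\ge6\epsilon^2-O(\epsilon^3)$.

For the other direction, let $\kappa>0$ be small and let $m\ge\kappa^{-2}$. Generate each letter bit by bit with $b_j=-\kappa\tilde\phi_j$, where $\tilde\phi_j$ retains only the terms of $\phi_j$ from the current letter. Then $\|\phi-\tilde\phi\|\le2\kappa$ and $\Delta=\|b\|^2/2+O(\kappa^4)=O(\kappa^2)$. By (7),
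$$\Delta=\kappa^2/6+O(\kappa^3),\qquad2q\tau(\mu)-1=-\kappa/3+O(\kappa^2).$$
Choosing $\kappa=6\epsilon+A\epsilon^2$ with a large constant $A$ gives $\tau(\mu)\le1$ and $\Delta=6\epsilon^2+O(\epsilon^3)$. ∎

**Theorem 3.** *The common limit $F(p)$ of $C_N(p)$ and $U_N(p)$ satisfies the following.*

1. *$F(p)=\ln2$ if and only if $p\le1/2$.*
2. *$F(\frac12+\epsilon)=\ln2-6\epsilon^2+O(\epsilon^3)$ as $\epsilon\downarrow0$.*
3. *$F(p)=h(p)-O(q^2\ln(1/q))$ as $p\to1$.*

*Proof.* The first two parts follow from Lemmas 8 and 9. The third follows from Lemma 8, since $q-2q^2\le\pi_p\le q$ for $p>1/2$. ∎

In particular, for every $p\le1/2$ and $\epsilon>0$, there are arbitrarily large address sets of length at most $(1+\epsilon)\log_2M$ whose labelling is unique with high probability after a number of reads that depends only on $p$ and $\epsilon$.

## Appendix

*Proof of Lemma 4.* We follow the embeddings of many reads of $x$ into $z$ at once. Even if $x$ is chosen to suit $z$, it can rarely help the embedding at many distant places of $z$ simultaneously. Wherever many reads gather, some of them suffer no deletion in the next block, and these use up $z$ too quickly unless $x$ locally copies $z$.

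**Blocks and windows.** A *block* is a string of $B$ letters, and a *window* is a string of $2B$ letters. For a binary word $y$ and a window $w$, let $\mathrm{adv}(y,w)$ be the largest $j\le2B$ such that $y$ does not fit the first $j$ letters of $w$. Set it to 0 if $y$ is empty. Every block $a$ satisfies $\mathrm{adv}(a,w)\ge B-1$.

Fix $0<\eta\le1/4$ with $(1+2\eta)\tau(\mu)<1$. Call $w$ *easy* for $a$ if a read $y$ of $a$ has $\mathbb E\,\mathrm{adv}(y,w)<(1+\eta)B$. In that case, $\mathrm{adv}(y,w)<(1+2\eta)B$ with probability at least $\eta/2$. For independent random $a$ and $w$, this last event is exponentially unlikely in $B$, by (5).

Two applications of Markov's inequality now give $c>0$ such that, for all large $B$, a random block is *ordinary* with probability at least $1-e^{-cB}$. Here a block is ordinary if a random window is easy for it with probability at most $e^{-cB}$.

Let $K=\lceil(m+1)/c\rceil$. Then $K$ independent windows are all easy for a common ordinary block with probability at most $2^{mB}e^{-cKB}\le e^{-B}$.

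Fix a small $\epsilon\le\eta$ and put $\beta=\epsilon^2/16$. We will choose $B\ge1/\beta$ large, then a large number $N_0$ of reads, and finally let $L\to\infty$. Put $n=mBL$ and $s=\lfloor qB/2\rfloor$.

**Regular strings.** Consider a string of $2BL$ letters. Its window at position $u$ consists of the letters $u+1,\dots,u+2B$. A *path* is an integer sequence $0=u_0,\dots,u_L$ with increments in $[0,2B]$. Given $K$ paths, call a time $t<L$ *bad* if:

1. their positions at time $t$ are pairwise at least $2B$ apart;
2. each path advances by at least $s/2$ from time $t$ to time $t+1$;
3. the windows at their positions are all easy for a common ordinary block.

The string is *regular* if every $K$ paths have at most $\beta^{K+1}L$ bad times.

Fix $K$ paths. By condition 2, the windows of one bad time overlap those of at most $K^2(8B/s+1)$ bad times. So there is a constant $J$, independent of $B$, such that any set of bad times contains a $1/J$ fraction whose windows are all disjoint. A union bound over paths and sets of times shows that a random string fails to be regular with probability at most
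$$(2B+1)^{KL}\,2^L\exp(-B\beta^{K+1}L/J).$$
For large $B$, this tends to 0 as $L\to\infty$.

A *candidate* is a string of $L$ blocks, at most $\beta L$ of them not ordinary, that is the first half of a regular string. Fix one such extension for each candidate. A random string of $L$ blocks is a candidate with probability tending to 1. Hence there are at least $e^{(R(\mu)-o(1))n}$ candidates.

**Close pairs.** Let $x=a_0\cdots a_{L-1}$ and $z$ be candidates. From now on, windows are taken in the extension of $z$. A position with window $w$ is *tight* at time $t$ if $\mathrm{adv}(a_t,w)<(1+\epsilon)B$. Say that $x$ is *close* to $z$ if some path is tight at $(1-\epsilon)L$ or more times.

At a tight position, $a_t$ fits the first $\lceil(1+\epsilon)B\rceil$ letters of the window. So the number of candidates close to a given $z$ is at most
$$(2B+1)^L\,2^L\binom{m\lceil(1+\epsilon)B\rceil}{mB}^{L}2^{\epsilon n}=e^{O(\epsilon\ln(1/\epsilon))n}.$$
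By Turán's theorem, if $\epsilon$ is small, there are $e^{Rn}$ candidates none of which is close to another. These are our addresses. It remains to bound $\zeta(x,z)$ when $x$ is not close to $z$.

**The potential.** Take $N_0$ independent reads of $x$, and give each a pointer starting at 0. At step $t$, the pointer advances by $\mathrm{adv}(y,w)$, where $y$ is that read's portion of $a_t$ and $w$ is the window at the pointer. By (1), a read that fits $z$ ends with its pointer below $BL$.

Let $u_{t,1}\ge\dots\ge u_{t,N_0}$ be the sorted pointers at time $t$. For each *rank* $i$, the sequence $(u_{t,i})_t$ is a path. Give rank $i$ the weight $\nu_i=1/(iH)$, where $H=\sum_{i\le N_0}1/i$, and put
$$\Psi_t=\sum_i\nu_iu_{t,i}.$$
By the rearrangement inequality, any other assignment of the pointers to the ranks gives a weighted sum of at most $\Psi_t$.

Call a position *crowded* if the ranks at distance less than $2B$ from it have total weight at least $\beta/K$. There are at most $4BK/\beta$ crowded positions. Call a rank *stray* if its window is easy for $a_t$ and its position is not crowded. At time $t$, let

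- $\sigma_t$ be the weight of the stray ranks;
- $\theta_t$ be the weight of the ranks at tight positions;
- $\rho_t$ be the weight of the ranks with $u_{t+1,i}<u_{t,i}+s/2$.

We write $\mathbb E_t$ for expectation given the first $t$ steps, and prove three estimates.

*First estimate.* For large $N_0$,
$$\mathbb E_t[\Psi_{t+1}-\Psi_t]\ge(1+\epsilon)B(1-\sigma_t-\beta)-(\epsilon B+1)\theta_t. \tag{8}$$
Keep the old ranks, except that at each crowded easy position we list first the reads that keep all of $a_t$. Ranks whose window is not easy advance by at least $(1+\epsilon)B$ in expectation. A read that keeps all of $a_t$ advances by at least $(1+\epsilon)B$, or by at least $B-1$ if its position is tight. No advance is negative.

Suppose that a crowded easy position holds $v$ reads, of which $I$ keep all of $a_t$. The other reads there receive total weight at most $v/(H(I+1))$. Since $I$ is binomial with parameters $v$ and $q^{mB}$, the mean of this bound is at most $q^{-mB}/H$. Its sum over the crowded positions is at most $\beta$ once $N_0$, and hence $H$, is large. This proves (8).

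*Second estimate.* For large $B$,
$$\mathbb E_t\rho_t\le\beta. \tag{9}$$
Let $W$ be the set of ranks whose reads keep at most $ms$ bits of $a_t$. Put $v_i=u_{t,i}$ for $i\in W$ and $v_i=u_{t,i}+s$ otherwise. Let $v_i^*$ be these values in decreasing order. Then $v_i^*\le u_{t+1,i}$ and $v_i^*\le u_{t,i}+s$. The rearrangement inequality gives
$$\sum_i\nu_i(u_{t,i}+s-v_i^*)\le s\,\nu(W).$$
All terms on the left are nonnegative, so $\rho_t\le2\nu(W)$. A given rank lies in $W$ with probability tending to 0 as $B\to\infty$. This proves (9).

*Third estimate.* For every outcome,
$$\sum_t\sigma_t\le4\beta L+\sum_t\rho_t. \tag{10}$$
Suppose that $a_t$ is ordinary and $\sigma_t-\rho_t\ge2\beta$. Draw $K$ ranks independently from $\nu$. The stray ranks that advance by at least $s/2$ have weight at least $2\beta$. Each of them is within distance less than $2B$ of a weight less than $\beta/K$. So $t$ is bad for the $K$ chosen paths with probability at least $\beta^K$. By regularity, there are at most $\beta L$ such times. At most $\beta L$ further times have a block that is not ordinary, and (10) follows.

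**Conclusion.** The increments of $\Psi_t$ lie in $[0,2B]$, and $\rho_t\in[0,1]$. By (9) and the Azuma–Hoeffding inequality, with probability at least $1-2e^{-\beta^2L/2}$ we have both
$$\sum_t\rho_t\le2\beta L\qquad\text{and}\qquad\Psi_L\ge\sum_t\mathbb E_t[\Psi_{t+1}-\Psi_t]-\beta BL .$$
Since $x$ is not close to $z$, every rank is tight at fewer than $(1-\epsilon)L$ times. Hence the average $\bar\theta$ of the $\theta_t$ is less than $1-\epsilon$. On the event above, (8) and (10) give
$$\frac{\Psi_L}{BL}\ge1+\epsilon(1-\bar\theta)-16\beta>1 .$$
Then some pointer exceeds $BL$, and its read does not fit $z$. Therefore $\zeta(x,z)^{N_0}\le2e^{-\beta^2L/2}$. As $B$ and $N_0$ do not depend on $L$, this gives $\zeta(x,z)\le e^{-\delta n}$ for some $\delta>0$ and all large $L$. ∎
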